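# Order collapse in Perron–Frobenius reconstruction of reduced positive network systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sato proposed to optimize a reduced positive network system over a box of stable Metzler matrices built from the Perron eigenvectors of an initial model. We study how much $H^2$ accuracy the box loses, and how much is recovered by rebuilding it in successive rounds. We show that a ratio of characteristic coefficients, which controls the time scale of all but $k$ poles, grows by a factor of at most $1+1/k$ per round. This factor is optimal for every connected undirected initial graph. The estimate gives an $H^2$ lower bound for all feasible models.

We then consider the heat equation on a $K\times K$ grid with uniform heating, mean temperature output, and a fixed number $r\ge4$ of square clusters. The network constraints alone cost nothing, but the relative error of the global optimum over one box tends to one as $K\to\infty$. For $2\le k\le r$ and freely chosen box parameters, the accuracy of $k$ states becomes attainable at $(1+o(1))\ln K/\ln\frac{k}{k-1}$ rounds. No other partition into $r$ clusters lowers this threshold. With Sato's corner ports and sixteen square clusters, one box is asymptotically worth one state per port.

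## I. Introduction

A reduced network model is easiest to interpret when it retains stability, positivity, and the interconnection structure. Clustering provides such models [3], and structured models can be improved by optimizing their parameters [2], [4], [5]. The main obstacle is that the set of stable matrices is not convex. Sato [1] avoided it by moving the Perron eigenvalue of an initial model toward zero with a rank-one update. The updated matrix is the upper corner of a box of stable Metzler matrices, onto which projection is immediate. The box is smaller than the feasible set of Misawa and Sato [2], but experiments on a heat equation led [1] to suggest that this may be harmless.

To our knowledge, the loss caused by the box has not been quantified. Error estimates for network reduction, such as [6] and the recent [7], concern projected models and do not bound re-optimized models from below. Lower bounds that depend only on the order cannot distinguish the box from the full feasible set. First-order models have been observed to outperform some positivity-preserving methods [8, Sec. 6.3]. We prove a phenomenon of this kind for the global optimum over the box, even when the box may be rebuilt around the current model.

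Our contributions are the following.

(i) For every stable Metzler initial matrix, we bound the speed at which successive boxes can create slow poles (Theorem 1). We deduce an $H^2$ lower bound that holds for any algorithm confined to these boxes (Theorem 2). It is informative when the initial model is much faster than the original system. For undirected diffusive networks, a Cheeger constant makes it uniform over partitions (Theorem 3). For connected undirected initial graphs, the speed is optimal (Theorem 4).

(ii) We determine limiting optimal errors for the heat equation of [1] with a fixed array of square clusters. With uniform heating and mean temperature output, the error is a staircase function of the number of rounds, and we locate every step (Theorem 5). For $10^6$ original and $16$ reduced states, every model allowed by [1] then has relative error above $80\%$, whereas the optimum in the formulation of [2] is below $1.5\%$. For the corner ports used in [1], one box asymptotically gives only the accuracy of one state per port (Theorem 6).

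Section II recalls the existing problems, and Section III introduces the problem with several rounds. Section IV proves the lower bounds, and Section V gives the matching construction. Section VI treats the heat equation. Section VII concludes.

*Notation:* Matrix inequalities are entrywise. The vector $\mathbf 1$ has all entries one, and $\mathbf 1_U$ is the indicator of $U$. Deleting the rows and columns of $M$ indexed by $U$ gives $M_{-U}$. We write
$$\chi_M(s)=\det(sI-M)=\sum_jc_j(M)s^j,$$
with $\chi_M=1$ for the empty matrix. For transfer functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $H^2$ norm and inner product.

## II. Preliminaries

### A. Assumptions

The original system is $\dot x=Ax+Bu$, $y=Cx$, where $A\in\mathbb R^{n\times n}$ is stable and Metzler, and $B,C\ge0$. Its transfer function is $G$, and its impulse response is $g(t)=Ce^{At}B$. A reduced system $(A_r,B_r,C_r)$ has transfer function $G_r$. We define
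$$E_k(G):=\inf\{\|G-F\| : F\text{ is real, stable, strictly proper, and of order at most }k\}.$$
No positivity or structure is required of $F$.

We use two standard facts about a stable Metzler matrix $M$ [12, Ch. 6]. Its principal submatrices are stable, and so is every Metzler matrix $M'\le M$.

### B. Initial Reduced Network Model

Let $\Pi\in\{0,1\}^{n\times r}$ be the characteristic matrix of a partition into clusters $\mathcal C_1,\dots,\mathcal C_r$. The initial model of [1] is
$$A_r^{(0)}=(\Pi^\top\Pi)^{-1}\Pi^\top A\Pi-\alpha I,\qquad B_r^{(0)}=(\Pi^\top\Pi)^{-1}\Pi^\top B,\qquad C_r^{(0)}=C\Pi, \tag{1}$$
where $\alpha\ge0$ makes $A_r^{(0)}$ stable. As in [1], we assume that $A_r^{(0)}$ is irreducible.

We call $(A_r,B_r,C_r)$ *structured* if $A_r$ is Metzler, $B_r,C_r\ge0$, and the zero entries of (1), other than diagonal entries of $A_r^{(0)}$, remain zero.

### C. Reconstruction Problems in [1] and [2]

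> **Problem 0** [2]: Minimize $\|G-G_r\|$ over structured models with $A_r$ stable.

Let $M$ be irreducible, stable, and Metzler, with Perron eigenvalue $-\mu$. Let $v,w$ be its positive right and left eigenvectors, with $w^\top v=1$. For $0<\epsilon\le\mu$ and $-\gamma I\le M$, put
$$\bar M:=M+(\mu-\epsilon)vw^\top,\qquad S(M,\epsilon,\gamma):=\{M':-\gamma I\le M'\le\bar M\}. \tag{2}$$
Every element of this box is stable and Metzler [1, Thm. 1].

> **Problem 1** [1]: Minimize $\|G-G_r\|$ over structured models with $A_r\in S(A_r^{(0)},\epsilon,\gamma)$.

## III. Problem Setting

A natural way to strengthen Problem 1 is to rebuild the box. We call each use of a box a *round*.

> **Problem 2**: Given $N\ge1$, minimize $\|G-G_r\|$ over structured models with $A_r=M_N$, where
> $$M_0=A_r^{(0)},\qquad M_{j+1}\in S(M_j,\epsilon_j,\gamma_j)\quad(0\le j<N).$$
> The intermediate matrices are irreducible and keep the off-diagonal zeros of $M_0$. They, and the parameters $\epsilon_j,\gamma_j$, are otherwise free.

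Let $\mathcal E_N$ and $\mathcal E_*$ be the infima in Problems 2 and 0. Thus $\mathcal E_1$ is the value of Problem 1 with the best parameters, and
$$\mathcal E_1\ge\mathcal E_2\ge\dots\ge\mathcal E_*\ge E_r(G).$$

To measure progress, we define for a stable Metzler matrix $M\in\mathbb R^{r\times r}$
$$\tau_k(M):=\frac{k\,c_k(M)}{c_{k-1}(M)},\qquad 1\le k\le r.$$
These numbers are positive and have the dimension of time. In particular, $\tau_1(M)=\operatorname{tr}((-M)^{-1})$.

**Lemma 1.** Let $M\in\mathbb R^{r\times r}$ be stable and Metzler.

1. For every $U$, the ratio $c_j(M_{-U})/c_j(M)$ is nonincreasing in $j\in\{0,\dots,r\}$.
2. We have $\tau_1(M)\ge\dots\ge\tau_r(M)$.
3. If $M'\le M$ is Metzler, then $\tau_k(M')\le\tau_k(M)$ for all $k$.

*Proof:* See Appendix A. □

Statement 2 is a weak form of Holtz's Newton inequalities for M-matrices [9], which have multivariate extensions in [10], [11]. We give a direct proof because one induction yields statements 1 and 2 together.

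## IV. Theoretical Analysis

### A. The Effect of One Round

**Theorem 1.** In Problem 2, for $1\le k<r$,
$$\tau_{k+1}(M_N)\le\left(1+\frac1k\right)^N\tau_{k+1}(M_0)\le\left(1+\frac1k\right)^N\tau_1(M_0).$$

*Proof:* By Lemma 1, it is enough to prove $\tau_{k+1}(\bar M)\le(1+1/k)\tau_{k+1}(M)$ for (2). Brauer's theorem [13], or the rank-one determinant formula, gives
$$\chi_{\bar M}(s)=\frac{s+\epsilon}{s+\mu}\chi_M(s)=(1-t)\frac{s\chi_M(s)}{s+\mu}+t\chi_M(s),\qquad t:=\frac\epsilon\mu\in(0,1].$$
The real matrix $M+\mu I$ is singular and has its spectrum in the closed left half-plane. Hence
$$\chi_M(s)=\sum_{d=1}^ra_d(s+\mu)^d,\qquad a_d\ge0.$$
For $1\le j\le r$, the coefficient of $s^j$ in $s(s+\mu)^{d-1}$ is $j/d$ times its coefficient in $(s+\mu)^d$. Therefore
$$\frac{c_j(\bar M)}{c_j(M)}=(1-t)ju_j+t,$$
where $u_j$ is the mean of $1/d$ under weights proportional to $a_d\mu^d\binom dj$.

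Passing from $j=k$ to $j=k+1$ multiplies these weights by a constant times $d-k$. This factor increases with $d$, whereas $1/d$ decreases. Chebyshev's sum inequality gives $u_{k+1}\le u_k$. Consequently,
$$\frac{\tau_{k+1}(\bar M)}{\tau_{k+1}(M)}=\frac{(1-t)(k+1)u_{k+1}+t}{(1-t)ku_k+t}\le\frac{k+1}k.\qquad\square$$

**Remark 1.** The proof does not use the zero pattern, irreducibility, or the form (1) of $M_0$. It only needs $-\mu$ to be the spectral abscissa of $M$, with $Mv=-\mu v$, $v,w\ge0$, and $w^\top v=1$. Theorems 1 and 2 thus cover every stable Metzler initial matrix and every such choice of $w$.

### B. Lower Bound on the $H^2$ Error

We next show that a model with small $\tau_{k+1}$ is hardly better than the best model with $k$ states, whatever its gains are.

**Lemma 2.** Let $A_r$ be stable and Metzler, $0\le k<r$, and $\sigma=\tau_{k+1}(A_r)$. There is a real stable rational function $\theta$ such that $\operatorname{rank}\theta(-A_r)\le k$ and, for all real $\omega$,
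$$|\theta(\mathrm i\omega)|=1,\qquad|1-\theta(\mathrm i\omega)|\le40(k+1)\sigma|\omega|.$$

*Proof:* See Appendix B. □

**Theorem 2.** Let $A_r$ be obtained in $N$ rounds, and let $B_r,C_r$ be arbitrary real matrices. For $1\le k<r$,
$$\|G-G_r\|\ge E_k(G)-40(k+1)\left(1+\frac1k\right)^N\tau_1(A_r^{(0)})\,\|\dot g\|_{L^2}, \tag{3}$$
where $\dot g(t)=CAe^{At}B$ is measured in the Frobenius norm.

*Proof:* For a real, stable, proper rational function $\phi$, put
$$(\mathcal T_\phi G)(s):=C(sI-A)^{-1}\phi(-A)B,$$
and similarly for any other stable system. The difference
$$\phi(-s)G(s)-(\mathcal T_\phi G)(s)=C\big(\phi(-s)I-\phi(-A)\big)(sI-A)^{-1}B$$
is strictly proper and has no poles in the closed left half-plane. Thus $\mathcal T_\phi G$ is the orthogonal projection of $\phi(-s)G(s)$ onto $H^2$. In particular, $\mathcal T_\phi$ is linear, with norm at most $\sup_\omega|\phi(\mathrm i\omega)|$.

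Take $\theta$ and $\sigma$ from Lemma 2. The range of $\theta(-A_r)$ is a real $A_r$-invariant subspace of dimension at most $k$, so $\mathcal T_\theta G_r$ has order at most $k$. Hence
$$E_k(G)\le\|G-\mathcal T_\theta G_r\|\le\|G-\mathcal T_\theta G\|+\|G-G_r\|.$$
With $\psi(s)=(1-\theta(s))/s$, we have
$$G-\mathcal T_\theta G=-\mathcal T_\psi\big[C(sI-A)^{-1}AB\big].$$
The norm of the right side is at most $40(k+1)\sigma\|\dot g\|_{L^2}$. Theorem 1 bounds $\sigma$ and gives (3). □

### C. A Bound for All Partitions

**Theorem 3.** Suppose that $A$ is also symmetric and $A\mathbf 1\le0$. Define its Cheeger constant by
$$h:=\min_{U\ne\emptyset}\frac{-\mathbf 1_U^\top A\mathbf 1_U}{|U|}.$$
Then $\tau_1(A_r^{(0)})\le r/h$ for every partition into $r$ clusters and every $\alpha\ge0$.

*Proof:* The matrix $L=-\Pi^\top A\Pi$ is positive definite, so by Lemma 1 we may take $\alpha=0$. Moreover, $L$ is the grounded Laplacian of a weighted graph on the clusters and one ground node.

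Let $\operatorname{wt}$ denote the product of edge weights. By the matrix-tree theorem [14], $\det L=\sum_T\operatorname{wt}(T)$, summed over spanning trees. Likewise, $\det L_{-\{i\}}$ is the total weight of the two-component spanning forests that separate $i$ from the ground. For a two-component spanning forest $F$, let $U_F$ be the union of the clusters in its ungrounded component. Then
$$\tau_1(A_r^{(0)})\det L=\sum_i|\mathcal C_i|\det L_{-\{i\}}=\sum_F\operatorname{wt}(F)|U_F|\le\frac1h\sum_F\operatorname{wt}(F)\big(-\mathbf 1_{U_F}^\top A\mathbf 1_{U_F}\big).$$
The last factor is the total weight of the edges that complete $F$ to a spanning tree. Each tree arises once for each of its $r$ edges, so the last sum equals $r\det L$. □

## V. Construction for Problem 2

The rate in Theorem 1 is attained by spreading the Perron vector evenly over a chosen set of weakly coupled nodes.

**Theorem 4.** Suppose that the graph of $A_r^{(0)}$ is connected and undirected, that is, its zero pattern is symmetric. Put $D=\max_i|(A_r^{(0)})_{ii}|$. Let $U$ be a set of $k\ge1$ nodes, let $N\ge2$, and let
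$$z_i>D(1-1/k)^{N-1}\qquad(i\in U).$$
Then Problem 2 admits a diagonal $M_N$ with $(M_N)_{ii}=-z_i$ for $i\in U$.

Consequently, for $1\le k<r$, the supremum of $\tau_{k+1}(M_N)$ is at least $(1+1/k)^{N-1}/D$. The base $1+1/k$ in Theorem 1 cannot be decreased.

*Proof:* Let $W$ be the adjacency matrix of the graph without self-loops, and let $R$ be the complement of $U$. For $0<\mu\le D$ and small $\delta>0$, define
$$v_U=\mathbf 1,\qquad v_R=\delta\big((2D-\mu)I-\delta W_{RR}\big)^{-1}W_{RU}\mathbf 1.$$
Connectivity and the Neumann series show that $v>0$. Also, $v\to\mathbf 1_U$ as $\delta\to0$.

Let $M(\mu)$ have off-diagonal part $\delta W$, with diagonal entries $-2D$ on $R$ and $-\mu-\delta(Wv)_i$ at $i\in U$. This matrix is symmetric and irreducible, and $M(\mu)v=-\mu v$. Its upper corner (2) satisfies $\bar M(\mu)\ge M(\mu)$ and, for $i\in U$,
$$\bar M(\mu)_{ii}=-\mu-\delta(Wv)_i+\frac{\mu-\epsilon}{v^\top v}\longrightarrow-\left(1-\frac1k\right)\mu\qquad(\delta,\epsilon\to0). \tag{4}$$

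Choose $\zeta\in(1-1/k,1)$ with $D\zeta^{N-1}\le\min_i z_i$. Set $M_j=M(D\zeta^{j-1})$ for $1\le j<N$. Let $M_N$ be diagonal, with entries $-z_i$ on $U$ and $-2D$ on $R$.

For small $\delta$, we have $M_1\le M_0\le\bar M_0$. For $j\ge1$, the diagonal entries of $M_{j+1}$ on $U$ are at most $-D\zeta^j$, and its other entries do not exceed those of $M_j$. By (4), one sufficiently small pair $\delta,\epsilon$ gives $M_{j+1}\le\bar M_j$ for all these finitely many $j$. A sufficiently large $\gamma$ gives the lower inequalities in (2).

For the last assertion, use $k+1$ nodes with a common value $z_i=z$. Statement 1 of Lemma 1 gives $\tau_{k+1}(M_N)\ge\tau_{k+1}(-zI_{k+1})=1/z$. Now let $z$ decrease to $D(k/(k+1))^{N-1}$. □

Diagonal models suffice for symmetric scalar systems. The next lemma belongs to the theory of rational approximation of Markov functions, see [15]. We include a proof for completeness.

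**Lemma 3.**

1. Let $G(s)=b^\top(sI-A)^{-1}b$, with $A$ symmetric and stable. Then $E_k(G)$ is the infimum of $\|G-F\|$ over $F(s)=\sum_{i=1}^kb_i^2/(s+z_i)$ with $z_i\ge\lambda_{\min}(-A)$.
2. Let $g(t)=\int e^{-\lambda t}\,dm(\lambda)$ belong to $L^2$, where $m$ is a finite positive measure on $[0,\infty)$ with infinite support. Then $E_k(G)$ is strictly decreasing in $k\ge0$.

*Proof:* See Appendix C. □

## VI. Application to the Heat Equation

Let $\Delta_K=\operatorname{tridiag}(1,-2,1)\in\mathbb R^{K\times K}$. The state matrix in the experiments of [1] is
$$A=\beta(\Delta_K\otimes I+I\otimes\Delta_K),\qquad n=K^2.$$
Relative optimal errors do not depend on $\beta>0$, so we may choose it conveniently.

Fix $q\ge2$, let $K=q\ell$, and divide the grid into $r=q^2$ squares of side $\ell$. With $\alpha=0$, (1) becomes
$$A_r^{(0)}=\frac\beta\ell(\Delta_q\otimes I+I\otimes\Delta_q). \tag{5}$$
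All limits below are taken as $K\to\infty$ with $q$ fixed.

### A. Uniform Heating and Mean Temperature

Take $\beta=(K+1)^2$ and $B=C^\top=\mathbf 1/K$. Define the thresholds
$$\nu_1=0,\qquad\nu_k=\frac1{\ln(k/(k-1))}\quad(2\le k\le r),\qquad\nu_{r+1}=\infty.$$

**Theorem 5.** For this system, the limits $e_k=\lim E_k(G)$ exist and satisfy $e_0>e_1>e_2>\cdots$. Moreover:

1. We have $\mathcal E_*=E_r(G)$.
2. We have $\mathcal E_1/\|G\|\to1$. For $n=10^6$ and $r=16$,
$$\mathcal E_1>0.8\|G\|,\qquad\mathcal E_*<0.015\|G\|.$$
3. Let $N=N(K)\ge2$ and $N/\ln K\to\nu$. Suppose that $\nu_k<\nu<\nu_{k+1}$ with $1\le k\le r$, or that $\nu=0$ and $k=1$. Then $\mathcal E_N\to e_k$.
4. Under the assumptions of statement 3, $\liminf\mathcal E_N\ge e_k$ also holds if the squares are replaced by arbitrary partitions into $r$ clusters.

*Proof:* We first estimate the impulse response. Diagonalizing $\Delta_K$ gives $g=f^2$, where
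$$f(t)=\sum_{j\le K,\ j\text{ odd}}p_je^{-\lambda_jt},\qquad p_j=\frac{2\cot^2\vartheta_j}{K(K+1)},\qquad\lambda_j=4\beta\sin^2\vartheta_j,$$
and $\vartheta_j=j\pi/(2K+2)$. We have
$$\sum_jp_j=1,\qquad4j^2\le\lambda_j\le\pi^2j^2,\qquad p_j\le\frac{8(K+1)}{\pi^2Kj^2},\qquad p_j\lambda_j\le16. \tag{6}$$
By dominated convergence, $g$ tends in $L^2$ to
$$\Big(\sum_{j\text{ odd}}\frac8{\pi^2j^2}e^{-\pi^2j^2t}\Big)^2.$$
Since $E_k$ is 1-Lipschitz, the limits $e_k$ exist. They decrease strictly by Lemma 3. Furthermore, $|\dot g|\le2|\dot f|$, so (6) gives
$$\|\dot g\|_{L^2}^2\le256\sum_{i,j\le K}\frac1{i^2+j^2}=O(\ln K). \tag{7}$$

*Statement 1.* All entries of $B_r^{(0)}$ and $C_r^{(0)}$ are positive. Hence the diagonal models in Lemma 3 with $k=r$ are feasible for Problem 0.

*Statements 3 and 4.* A set $U$ of grid points meets at least $|U|/K$ rows and at least $|U|/K$ columns. Each contributes at least two edges of $\mathbb Z^2$ leaving $U$. Thus $h\ge4\beta/K$, and Theorem 3 gives $\tau_1(A_r^{(0)})\le r/(4K)$ for every partition.

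For $k<r$, (7) shows that the subtracted term in (3) is at most $K^{\nu/\nu_{k+1}-1+o(1)}$, which tends to zero. For $k=r$, we use $\mathcal E_N\ge E_r(G)$. This proves the lower bounds.

For the squares, $D=4\beta/\ell=O(K)$. The quantity $D(1-1/k)^{N-1}$ is zero for $k=1$, and is at most $K^{1-\nu/\nu_k+o(1)}\to0$ for $k\ge2$. Since $\lambda_{\min}(-A)\ge8$, Theorem 4 makes all $k$-state models of Lemma 3 feasible for large $K$. Hence $\mathcal E_N\le E_k(G)$ for large $K$.

*Statement 2.* Let $\xi_i=4\sin^2(i\pi/(2q+2))$. The Perron eigenvalue of (5) is $-\mu=-2\xi_1\beta/\ell$. Its unit eigenvector is
$$v_{(i,j)}=\frac2{q+1}\sin\frac{i\pi}{q+1}\sin\frac{j\pi}{q+1}.$$
Obtain $P$ from $vv^\top$ by setting to zero the entries at pairs of distinct nonadjacent clusters. Let $\eta$ be the largest sum of $v_a^2$ over one cluster and its neighbors. No cluster is adjacent to all the others, so $\eta<1$. Since $Pv\le\eta v$, the symmetric nonnegative matrix $P$ has spectral norm at most $\eta$.

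Every $A_r$ feasible for Problem 1 satisfies $A_r\le A_r^{(0)}+\mu P$, and the right side is stable. Lemma 1 and Weyl's inequality give
$$\tau_1(A_r)\le\frac1{qK}\sum_{i,j=1}^q\frac1{\xi_i+\xi_j-2\eta\xi_1}. \tag{8}$$

We now use a standard reproducing kernel. Put $\chi=\chi_{A_r}$ and
$$\psi(s)=\frac{\chi(s)-\chi(-s)}{s\chi(s)}.$$
Any real strictly proper $F$ with denominator $\chi$ has a realization $(A',B',C')$ with $\chi(A')=0$. Therefore
$$\langle F,\psi\rangle=C'\psi(-A')B'=C'(-A')^{-1}B'=F(0).$$
Taking $F=\psi$ gives $\|\psi\|^2=\psi(0)=2\tau_1(A_r)$. Because $0\le g\le1$ and the reduced impulse response is nonnegative,
$$\langle G,G_r\rangle\le G_r(0)\le\sqrt{2\tau_1(A_r)}\,\|G_r\|.$$
Expanding the squared error and minimizing over $\|G_r\|$ gives
$$\|G-G_r\|^2\ge\|G\|^2-2\tau_1(A_r). \tag{9}$$
The inequality $\cot^2x\ge x^{-2}-1$ gives $p_1\ge8/\pi^2$ for $K\ge2$. Thus
$$\|G\|^2\ge\frac{p_1^4}{4\lambda_1}>0.0109.$$
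Since $G_r=0$ is feasible, (8) and (9) prove $\mathcal E_1/\|G\|\to1$.

For $q=4$, we have $\eta=0.4927\ldots<1/2$, and the $\xi_i$ are $(3\pm\sqrt5)/2$ and $(5\pm\sqrt5)/2$. With $\eta$ replaced by $1/2$, the sum in (8) is $7.481\ldots<7.5$. Hence
$$\mathcal E_1^2/\|G\|^2\ge1-345/K,$$
which exceeds $0.64$ at $K=1000$.

For the same $K$, let $\tilde f$ consist of the terms of $f$ with $j\le9$. Then $\tilde f^2$ is a sum of at most $15$ exponentials, and $0\le g-\tilde f^2\le2(f-\tilde f)$. Statement 1 and (6) give
$$\mathcal E_*\le2\sum_{j\ge11,\ j\text{ odd}}\frac{0.82}{\sqrt8\,j^3}\le\frac{1.64}{400\sqrt8}<0.015\|G\|.\qquad\square$$

In particular, for any fixed $\delta\in(0,1)$, between $2$ and $(1-\delta)\log_2K$ rounds give asymptotically the accuracy of a single state, however large the fixed order $r$ is.

### B. Corner Ports

In [1], two opposite corner nodes are actuated and measured. Take $q=4$ and $\beta=1$, and let the columns of $B=C^\top$ be the first and last unit vectors. Here the obstruction is different: the box does not allow sufficiently strong couplings.

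**Theorem 6.** For this system, $G\to HI_2$ in $H^2$ for a scalar function $H$, and
$$\lim\mathcal E_1=\sqrt2E_1(H)>\sqrt2E_8(H)\ge\limsup\mathcal E_*.$$

*Proof:* The responses $g_{11}=g_{22}=((e^{t\Delta_K})_{11})^2$ increase with $K$ to the squared half-line kernel
$$\left(\frac1{2\pi}\int_0^4e^{-\lambda t}\sqrt{\lambda(4-\lambda)}\,d\lambda\right)^2.$$
This function is bounded and $O(t^{-3})$. Let $H$ be its Laplace transform. Since $e^{At}$ is positive definite, $0\le g_{12}=g_{21}\le g_{11}$. Also, $g_{12}(t)\to0$ for each $t$, because the distance between the corners diverges while $A$ stays bounded. Thus $G\to HI_2$. Lemma 3 gives $E_1(H)>E_8(H)$.

For Problem 1, let cluster 1 contain the first corner. The patterns of $B_r,C_r$ and the Schur complement formula give
$$(G_r)_{11}(s)=\frac\kappa{s+d-\varphi(s)},\qquad\varphi(s)=a^\top\big(sI-(A_r)_{-\{1\}}\big)^{-1}a'.$$
Here $\kappa\ge0$, $d=-(A_r)_{11}>0$, and $a,a'\ge0$ are the off-diagonal parts of the first row and column of $A_r$. Let $\bar\varphi$ be the same expression for the upper corner $\bar M_0$. Monotonicity of the resolvent and stability of $\bar M_0$ imply
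$$0\le\varphi(s)\le\bar\varphi(0)<-(\bar M_0)_{11}\le4/\ell\qquad(s>0).$$

Consider a sequence of feasible models with bounded error, and a subsequence on which $(G_r)_{11}$ converges weakly to $F\in H^2$. The last estimate shows that $\kappa/(s+d)\to F(s)$ for every $s>0$. Either $F=0$, or $1/F$ is a pointwise limit of affine functions and hence affine. In both cases $F$ is stable of order at most one. Weak lower semicontinuity of the norm, applied at both ports, gives $\liminf\mathcal E_1\ge\sqrt2E_1(H)$.

Conversely, for fixed $z>0$, the matrix $A_r=-zI$ is feasible for large $K$. The optimal gain $2zH(z)$ for the pole $-z$ is positive. Hence $\limsup\mathcal E_1\le\sqrt2E_1(H)$.

For Problem 0, apply Lemma 3 to $G_{11}$ with $k=8$. By Lanczos tridiagonalization, each resulting approximant has a stable positive realization on an eight-node path, with input and output at one end. The $4\times4$ cluster grid contains two disjoint eight-node paths starting at opposite corners, one in each half. Placing a copy on each path proves $\limsup\mathcal E_*\le\sqrt2E_8(H)$. □

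## VII. Concluding Remarks

We found the optimal rate at which Perron–Frobenius boxes create slow poles and, for a heat equation, the accuracy they can reach. The results concern feasible sets. They do not contradict the comparison of two algorithms after a few iterations in [1], and we do not claim that projected gradient iterates follow the construction of Theorem 4. The constant in (3) is not optimized, and Theorem 5 leaves open the behavior at $\nu=\nu_k$ for $k\ge2$.

The loss is not a necessary price of convexity. Let $v$ be the Perron vector of $A_r^{(0)}$, and replace the box by the larger polytope
$$\{A_r:A_r\ge-\gamma I,\ A_rv\le-\epsilon v\}.$$
Its elements are stable, and projection onto it separates into rows. Take any structured model whose eigenvalues have real parts below $-\epsilon$ and whose diagonal entries are at least $-\gamma$. Then $u=-(A_r+\epsilon I)^{-1}\mathbf 1$ is positive. The classical diagonal scaling [12, Ch. 6] by $\operatorname{diag}(v_i/u_i)$ moves the model into the polytope without changing its pattern or transfer function. Thus the optimum over this polytope tends to $\mathcal E_*$ as $\epsilon\to0$ and $\gamma\to\infty$. How much of this gain a local method can obtain is a question for further study.

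## Appendix

### A. Proof of Lemma 1

We prove statements 1 and 2 by induction on $r$. The case $r=1$ is immediate. Fix $i$ and put $M^\circ=M_{-\{i\}}$. Grouping the permutations in the determinant by the cycle containing $i$ gives
$$\chi_M(s)=(s-M_{ii})\chi_{M^\circ}(s)-\sum_{\Gamma\ni i}\operatorname{wt}(\Gamma)\chi_{M_{-\Gamma}}(s). \tag{10}$$
The sum is over simple directed cycles of length at least two, and $\operatorname{wt}(\Gamma)\ge0$ is the product of the entries along $\Gamma$. For $0\le j<r$, with $c_{-1}=0$, we obtain
$$\frac{c_j(M)}{c_j(M^\circ)}=-M_{ii}+\frac{c_{j-1}(M^\circ)}{c_j(M^\circ)}-\sum_{\Gamma\ni i}\operatorname{wt}(\Gamma)\frac{c_j(M_{-\Gamma})}{c_j(M^\circ)}.$$
The middle term is zero for $j=0$ and equals $j/\tau_j(M^\circ)$ otherwise. By induction it is nondecreasing, and each ratio in the sum is nonincreasing. The positive left side is therefore nondecreasing. Since $c_r(M^\circ)=0$, statement 1 follows for $U=\{i\}$.

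For general $U\ni i$ and $j<r$, multiply by the nonnegative nonincreasing ratio $c_j(M_{-U})/c_j(M^\circ)$. At $j=r$, the required ratio is zero. This proves statement 1.

The identity $\chi_M'=\sum_i\chi_{M_{-\{i\}}}$ gives
$$\tau_k(M)=\sum_i\frac{c_{k-1}(M_{-\{i\}})}{c_{k-1}(M)}.$$
Statement 2 follows, which completes the induction.

Finally, (10) shows that $-\partial\chi_M/\partial M_{il}$ is a nonnegative linear combination of polynomials $\chi_{M_{-U}}$. By statement 1, $\partial\ln c_j(M)/\partial M_{il}$ is nondecreasing in $j$. Thus $\partial\ln\tau_k/\partial M_{il}\ge0$. The segment from $M'$ to $M$ consists of stable Metzler matrices, and integration along it proves statement 3. □

### B. Proof of Lemma 2

Write the eigenvalues of $A_r$ as $-z_1,\dots,-z_r$, ordered by nondecreasing modulus with conjugate pairs adjacent. Put $\rho=|z_{k+1}|$ and $\chi=\chi_{A_r}$. For $j>k$, Lemma 1 gives $jc_j\le\sigma c_{j-1}$. Hence, for $s>0$,
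$$\sum_{j=1}^r\operatorname{Re}\frac s{s+z_j}=\frac{s\chi'(s)}{\chi(s)}\le k+\sigma s. \tag{11}$$
All terms on the left are positive. For $j\le k+1$,
$$1-\operatorname{Re}\frac s{s+z_j}\le\frac{|z_j|}{|s+z_j|}\le\min\left\{1,\frac\rho s\right\}\le\frac{2\rho}{s+\rho}. \tag{12}$$
Taking $s=1/(2\sigma)$ in (11) and (12) gives $(k+1)(1-2\rho\sigma)\le k+1/2$. Thus
$$1/\rho\le4(k+1)\sigma. \tag{13}$$

For $\operatorname{Re}z>0$ and $|z|\ge\rho$, we have
$$\operatorname{Re}\frac s{s+z}\ge\frac{s(s+\operatorname{Re}z)}{(s+|z|)^2}\ge\frac{s|z|}{s+|z|}\operatorname{Re}\frac1z\ge\frac{s\rho}{s+\rho}\operatorname{Re}\frac1z.$$
In (11), use this for $j>k$ and use (12) for $j\le k$. At $s=1/\sigma$, we obtain
$$\sum_{j>k}\operatorname{Re}\frac1{z_j}\le\frac{\sigma(s+\rho)}\rho+\frac{2k}s\le(6k+5)\sigma.$$

Let $J=\{k+1,\dots,r\}$, with $k$ added if $z_k,z_{k+1}$ form one of the conjugate pairs. The family $(z_j)_{j\in J}$ is closed under conjugation, and its moduli are at least $\rho$. By (13),
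$$\sum_{j\in J}\operatorname{Re}(1/z_j)\le10(k+1)\sigma.$$
Define
$$\theta(s)=\prod_{j\in J}\frac{1-s/\bar z_j}{1+s/z_j}.$$
This function is real and stable, and each factor has modulus one on the imaginary axis.

Schur triangularization gives a complex $A_r$-invariant subspace of dimension $|J|$ with eigenvalues $(-z_j)_{j\in J}$. By the Cayley–Hamilton theorem, $\theta(-A_r)$ vanishes on it. Hence its rank is at most $k$.

For $|\omega|\le\rho/2$, telescoping the product gives
$$|1-\theta(\mathrm i\omega)|\le\sum_{j\in J}\frac{2|\omega|\operatorname{Re}(1/z_j)}{|1+\mathrm i\omega/z_j|}\le40(k+1)\sigma|\omega|.$$
For $|\omega|>\rho/2$, use $|1-\theta(\mathrm i\omega)|\le2\le4|\omega|/\rho$ and (13). □

### C. Proof of Lemma 3

*Statement 1.* Let $F$ have a real stable realization $(A_k,B_k,C_k)$ of order at most $k$. Then $\langle G,F\rangle=b^\top XC_k^\top$, where
$$AX+XA_k^\top+bB_k^\top=0.$$
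Let the columns of $V$ be an orthonormal basis of the range of $X$. Let $\hat G$ be the transfer function of $(V^\top AV,V^\top b,b^\top V)$, with $\hat G=0$ if $X=0$. Diagonalizing $V^\top AV$ shows that $\hat G$ has the stated form. The matrix $V^\top X$ solves the corresponding projected Sylvester equation, so $\langle\hat G,F\rangle=\langle G,F\rangle$.

For $s>0$, $G(s)$ is the maximum of $2b^\top x-x^\top(sI-A)x$, and $\hat G(s)$ is the maximum over the range of $V$. Hence
$$\langle G,\hat G\rangle=\sum_ib_i^2G(z_i)\ge\sum_ib_i^2\hat G(z_i)=\|\hat G\|^2.$$
It follows that
$$\|G-\hat G\|^2\le\|G\|^2-\|\hat G\|^2\le\|G\|^2-2\langle\hat G,F\rangle+\|F\|^2=\|G-F\|^2.$$

*Statement 2.* Suppose that $E_{k+1}(G)=E_k(G)$. Let $F_i$, with impulse responses $f_i$, be a minimizing sequence for $E_k(G)$. For $z>0$, adding the best multiple of $1/(s+z)$ to $F_i$ lowers the squared error by $2z(G(z)-F_i(z))^2$. Thus $F_i(z)\to G(z)$ for all $z>0$. Since the sequence is bounded, it converges weakly to $G$.

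The matrices $\big[\int_0^1f_i(a+b+t)\,dt\big]_{a,b=0}^k$ have rank at most $k$ and converge to the corresponding matrix for $g$. The latter has quadratic form
$$\int\Big(\sum_{a=0}^kx_ae^{-a\lambda}\Big)^2\Big(\int_0^1e^{-\lambda t}dt\Big)\,dm(\lambda).$$
It is positive definite because $m$ has infinite support, which is a contradiction. □
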